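# A short derivation of the lifted inequalities for fixed charges on nested sets of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Souli used sequential lifting to obtain valid inequalities for mixed 0-1 programmes with fixed charges on nested sets of variables, and showed that these generalise and dominate the simple flow cover inequalities. We give a short, self-contained proof of this result, using neither network flow theory nor submodularity. The proof gives a closed form for every lifting order, and supplies a case that is missing from the published coefficient formula. Given the tree of the nested sets, all coefficients can be found in linear time. We also show that, for nested sets, every facet-defining inequality of the same form arises by sequential lifting.

## 1. Introduction

Fixed charges are a common source of weak relaxations in mixed-integer programming, and the *flow cover* inequalities [8] are a standard remedy. Letchford and Souli [4] studied a model in which each charge belongs to a *set* of continuous variables, and is paid as soon as one of them is positive.

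Their main result concerns *nested* sets, meaning that any two are disjoint or one contains the other. It has three parts:

- a recursive formula for the sequential lifting coefficients of a capacity inequality;
- a bound of $O(m(m+n))$ on the time needed to compute them, for $m$ sets and $n$ continuous variables;
- the fact that the lifted inequalities generalise and dominate the simple flow cover inequalities.

The formula is stated in [4] without a derivation, and the third part rests on it. The structural tool offered there is a submodularity property, obtained by passing to a fixed-charge network and applying a theorem of Wolsey [10].

In this note, we prove all three parts directly. The idea is to give each set a non-negative weight that does not depend on the lifting order. Lifting then just attaches each weight to the first-lifted set containing the set in question. With this description, no lifting problem has to be solved: it suffices to check one inequality and exhibit one tight point per variable. The description also shows that the formula in [4] needs an extra case when a set is lifted after one that contains it, and it improves the time bound to $O(m+n)$. We do not treat non-nested sets.

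Section 2 recalls earlier work. Section 3 contains the proof. Section 4 gives two by-products, one of which answers a question from [4]. We write $N=\{1,\dots,n\}$, $M=\{1,\dots,m\}$, $t^+=\max\{t,0\}$ and $x(U)=\sum_{j\in U}x_j$, and similarly for other vectors.

## 2. Literature review

Section 2.1 covers flow cover inequalities and their extensions, and Section 2.2 covers lifting for nested sets.

### 2.1. Flow cover and submodular inequalities

The *fixed-charge polytope* is the convex hull of the pairs $(x,y)\in\mathbb R_+^n\times\{0,1\}^n$ with $x(N)\le d$ and $x_j\le u_jy_j$ for $j\in N$, where $d$ and the $u_j$ are positive. A *cover* is a set $C\subseteq N$ whose *excess* $\lambda=u(C)-d$ is positive. Padberg et al. [8] proved the validity of the *simple flow cover inequality*

$$x(C)\le d-\sum_{j\in C}(u_j-\lambda)^+(1-y_j). \tag{1}$$

The coefficient $(u_j-\lambda)^+$ is the flow lost by closing arc $j$ alone. Wolsey [10] extended this principle to capacitated networks by means of submodularity. For paths, Atamtürk et al. [1] expressed the losses through excesses, and computed them in linear time with a forward and a backward pass. Our Lemma 1 is an analogue for trees.

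### 2.2. Lifting for nested sets

Sequential lifting goes back to [7,9]. For its use on flow sets with precedence constraints, see Atamtürk and Zhang [2].

In the model of [4], there are non-empty sets $S_1,\dots,S_m\subseteq N$ with positive capacities $u_1,\dots,u_m$. A pair $(x,y)\in\mathbb R_+^n\times\{0,1\}^m$ is *feasible* if $x(S_i)\le u_iy_i$ for all $i\in M$, and $P$ is the convex hull of the feasible pairs. For $U\subseteq N$, let

$$\phi(U)=\max\{x(U): x\ge0,\ x(S_i)\le u_i\ (i\in M)\}.$$

Fix a non-empty set $T\subseteq N$ and a linear order $\prec$ on $M$. Lifting the inequality $x(T)\le\phi(T)$ yields

$$x(T)\le\phi(T)-\sum_{k\in M}\beta_k(1-y_k). \tag{2}$$

Here each $\beta_k$ in turn is taken as large as possible, subject to (2) holding for all feasible pairs with $y_\ell=1$ for every $\ell\succ k$. By induction along the order, we have the usual test:

> **Lifting test.** A valid inequality (2) is the one obtained by lifting in the order $\prec$ if, for each $k$, it is tight at a feasible pair with $y_k=0$ and $y_\ell=1$ for all $\ell\succ k$.

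Indeed, validity shows that $\beta_k$ is admissible, and the tight pair rules out any larger value.

For nested sets, formula (9) of [4] reads, in our notation,

$$\beta_k=\phi(T)-\phi(T\setminus S_k)-\sum_{\ell\prec k,\ \ell\text{ a descendant of }k}\beta_\ell, \tag{3}$$

with $\beta_k=0$ if $\phi(T\setminus S_k)=\phi(T)$. (Descendants correspond to subsets; see Section 3.1.) It is assumed in [4] that $\phi(T)$ equals one of the $u_i$, which we do not need. Also, only the sets meeting $T$ are lifted there. This corresponds to placing the other sets last, where they receive coefficient zero.

Taken literally, (3) fails for some orders.

**Example 1** (data from [4, Example 2]). Let $S_i=\{i\}$ and $u_i=4$ for $i=1,2,3$. Let $S_4=\{1,2\}$, $u_4=7$, $S_5=\{1,2,3\}$, $u_5=10$ and $T=\{1,2\}$. For the order $4,1,2,5,3$, formula (3) gives $\beta_4=7$ and $\beta_1=3$. Take $x=0$, $y_1=y_4=0$ and all other $y_k=1$. This pair is feasible, but (2) becomes $0\le-3$. □

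The repair is to set $\beta_k=0$ whenever an ancestor of $k$ precedes $k$. The inequalities listed in [4] for this example agree with that rule, so it appears to be what was intended.

## 3. The nested case

We fix notation in Section 3.1 and prove two lemmas in Section 3.2. The lifted inequalities are derived in Section 3.3 and compared with (1) in Section 3.4.

### 3.1. Notation and terminology

From here on the sets are nested and, as in [4], $S_m=N$. We call $k$ a *descendant* of $i$, and $i$ an *ancestor* of $k$, if $S_k\subsetneq S_i$, or if $S_k=S_i$ and $k<i$. This makes $M$ a tree with root $m$.

Let $\chi(k)$ be the set of children of $k$, let $A_k$ be its set of ancestors, and let $D_k$ consist of $k$ and its descendants. The set $S_k$ is the disjoint union of the sets $S_\ell$, $\ell\in\chi(k)$, and a remainder $\rho(k)$. For the fixed set $T$, define

$$\gamma_k=\phi(T)-\phi(T\setminus S_k),\qquad \alpha_k=\gamma_k-\sum_{\ell\in\chi(k)}\gamma_\ell .$$

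Thus $\gamma_k$ is the loss caused by closing $S_k$ alone. Summing over a subtree gives

$$\alpha(D_k)=\gamma_k,\qquad\text{and in particular}\qquad \alpha(M)=\phi(T). \tag{4}$$

### 3.2. The loss from closing sets

For $U\subseteq N$, let $f_k(U)$ be the maximum of $x(U\cap S_k)$ subject to $x\ge0$ and $x(S_\ell)\le u_\ell$ for $\ell\in D_k$. Then $f_m=\phi$, and we have the familiar recursion

$$f_k(U)=\min\{u_k,c_k(U)\},\qquad\text{where}\quad c_k(U)=u_k\,|U\cap\rho(k)|+\sum_{\ell\in\chi(k)}f_\ell(U). \tag{5}$$

The upper bound is clear. To attain it, combine optimal solutions for the children, put $x_j=u_k$ for $j\in U\cap\rho(k)$ and $x_j=0$ for $j\notin U$, and scale down if the total exceeds $u_k$.

Define the *excess* at $k$ by $\lambda_k(U)=(c_k(U)-u_k)^+$. It is non-decreasing in $U$.

**Lemma 1.** *For all $U\subseteq N$ and $k\in M$,*

$$\phi(U)-\phi(U\setminus S_k)=\Big(f_k(U)-\sum_{i\in A_k}\lambda_i(U)\Big)^+ .$$

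**Proof.** Deleting $S_k$ from $U$ lowers $f_k$ to zero, and does not change $f_\ell$ when $S_\ell$ is disjoint from $S_k$. Follow the path from $k$ to the root. If $f$ drops by $t$ at one node of the path, then at its parent $i$ the value $c_i$ drops by $t$, so $f_i=\min\{u_i,c_i\}$ drops by $(t-\lambda_i(U))^+$. Composing these maps gives the formula. □

**Lemma 2.** *If the sets $S_k$, $k\in K$, are pairwise disjoint, then*

$$\phi\Big(T\setminus\bigcup_{k\in K}S_k\Big)\le\phi(T)-\gamma(K).$$

**Proof.** Delete the sets from $T$ one at a time, and let $U$ be what remains just before $S_k$ is deleted. By disjointness, $f_k(U)=f_k(T)$. Since $U\subseteq T$, no excess has increased. So, by Lemma 1, this deletion lowers $\phi$ by at least $\gamma_k$. □

Lemma 2 also follows from the submodularity of $\phi$ [4,10]. It is the only consequence of submodularity that we need.

### 3.3. The lifted inequalities

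For $\ell\in M$, let $e(\ell)$ be the earliest member of $\{\ell\}\cup A_\ell$ in the lifting order.

**Theorem 1.** *Suppose that the sets are nested and $S_m=N$. For every non-empty $T\subseteq N$ and every order $\prec$, the following hold.*

*(a) We have $\alpha\ge0$, and sequential lifting of $x(T)\le\phi(T)$ yields the valid inequality*

$$x(T)\le\sum_{\ell\in M}\alpha_\ell\,y_{e(\ell)}. \tag{6}$$

*(b) The lifting coefficient $\beta_k$ is non-negative. It is zero if an ancestor of $k$ precedes $k$, and is given by (3) otherwise.*

*(c) Given the tree and the sets $\rho(k)$, all coefficients can be computed with $O(m+n)$ arithmetic operations and comparisons.*

**Proof.** Lemma 2 with $K=\chi(k)$, together with the monotonicity of $\phi$, gives $\phi(T\setminus S_k)\le\phi(T)-\gamma(\chi(k))$. That is, $\alpha_k\ge0$. By (4), inequality (6) has the form (2), with

$$\beta_k=\sum_{\ell:\ e(\ell)=k}\alpha_\ell\ \ge 0. \tag{7}$$

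*Validity.* Let $(x,y)$ be feasible. Let $K$ consist of the indices $k$ with $y_k=0$ and $y_i=1$ for all $i\in A_k$, and let $Z=\bigcup_{k\in K}D_k$. The sets $S_k$, $k\in K$, are disjoint, and $x$ vanishes on them. Lemma 2 and (4) therefore give

$$x(T)\le\phi(T)-\gamma(K)=\alpha(M\setminus Z).$$

Since $y_{e(\ell)}=1$ for every $\ell\notin Z$, and $\alpha\ge0$, this implies (6).

*Tightness.* Fix $k$ and put $a=e(k)$. Then $k\in D_a$, $a\preceq k$, and $a$ precedes all of its ancestors. Hence

$$\ell\in D_a\iff e(\ell)\in D_a\ \text{ and }\ e(\ell)\preceq k. \tag{8}$$

Choose $x$ attaining $\phi(T\setminus S_a)$ and vanishing on $S_a$. Set $y_\ell=0$ if $\ell\in D_a$ and $\ell\preceq k$, and $y_\ell=1$ otherwise. This pair is feasible, with $y_k=0$ and all later $y_\ell$ equal to 1. By (8), the right-hand side of (6) is $\alpha(M\setminus D_a)=\phi(T)-\gamma_a=x(T)$. The lifting test now gives (a).

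*The recursive formula.* If an ancestor of $k$ precedes $k$, then the sum in (7) is empty. Otherwise $e(k)=k$, and (7) and (8) give

$$\sum_{\ell\in D_k,\ \ell\preceq k}\beta_\ell=\alpha(D_k)=\gamma_k.$$

This is (3), and it forces $\beta_k=0$ when $\gamma_k=0$. So (b) holds.

*Running time.* An upward pass computes all $f_k(T)$ and $\lambda_k(T)$ from (5). A downward pass computes all $e(k)$ and all sums $\sum_{i\in A_k}\lambda_i(T)$. Lemma 1 then gives $\gamma$, from which we obtain $\alpha$ and $\beta$. This proves (c). □

**Example 1** (*cont.*). The values $f_k(T)$ are $4,4,0,7,7$, and the only positive excess is $\lambda_4(T)=1$. So $\gamma=(3,3,0,7,7)$ and $\alpha=(3,3,0,1,0)$, and (6) reads

$$x_1+x_2\le3y_{e(1)}+3y_{e(2)}+y_{e(4)}.$$

The possibilities are $e(4)\in\{4,5\}$, $e(1)\in\{1,e(4)\}$ and $e(2)\in\{2,e(4)\}$. They give exactly the eight inequalities listed in [4]. □

### 3.4. Relation to flow cover inequalities

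As in [4], we embed the fixed-charge polytope by taking $m=n+1$, $S_j=\{j\}$ for $j\in N$, $S_m=N$ and $u_m=d$. It is then the face of $P$ on which $y_m=1$.

**Corollary 1** ([4, Lemma 1]). *In this setting, let $T$ be a cover $C$ with excess $\lambda$, and lift $y_m$ last. The result is*

$$x(C)\le d-\sum_{j\in C}(u_j-\lambda)^+(1-y_j)-r(1-y_m), \tag{9}$$

*where $r=d-\sum_{j\in C}(u_j-\lambda)^+\ge0$. Thus (9) reduces to (1) when $y_m=1$, and dominates (1) in general. Moreover, $r>0$ if and only if $|C|\ge2$.*

**Proof.** We have $\phi(C)=d$ and $\lambda_m(C)=\lambda$. By Lemma 1, $\alpha_j=(u_j-\lambda)^+$ for $j\in C$, and $\alpha_j=0$ for $j\in N\setminus C$. Hence $\alpha_m=r$ by (4). Since $e(\ell)=\ell$ for all $\ell$, Theorem 1(a) gives (9) and $r\ge0$.

For the last claim, write $r=\sum_{j\in C}\min\{u_j,\lambda\}-\lambda$. If no $u_j$ with $j\in C$ exceeds $\lambda$, then $r=d>0$ and $|C|\ge2$. Otherwise one term of the sum cancels $\lambda$, and any other terms are positive. □

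## 4. Further consequences

The main proof is now complete. In this section, the sets remain nested with $S_m=N$, and $T\ne\emptyset$ remains fixed.

### 4.1. Facets

It was asked in [4] whether an inequality (2) with non-negative coefficients can define a facet of $P$ without being obtainable by sequential lifting. The answer is no. The argument uses the sorting and summation by parts familiar from the greedy algorithm [3] and the Lovász extension [5]. A similar conclusion was recently reached for a different polyhedron by Niu et al. [6], using uncrossing.

**Proposition 1.** *Let (2) be valid for $P$, with $\beta\ge0$. Given $y\in[0,1]^m$, let $\prec$ sort $M$ by non-decreasing $y_k$. Then, at $y$, the right-hand side of (6) is at most that of (2).*

**Proof.** For each $k$, apply (2) to the pair whose binary part is zero exactly on $D_k$, and whose continuous part attains $\phi(T\setminus S_k)$ and vanishes on $S_k$. This gives $\beta(D_k)\le\gamma_k=\alpha(D_k)$.

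Put $w_\ell=1-y_{e(\ell)}$, which is the largest value of $1-y_i$ over $i\in\{\ell\}\cup A_\ell$. The vector $w$ is non-negative and does not decrease from parent to child. It is therefore a non-negative combination of the incidence vectors of the sets $D_k$. Hence

$$\sum_{k}\beta_k(1-y_k)\le\sum_k\beta_kw_k\le\sum_k\alpha_kw_k=\phi(T)-\sum_k\alpha_ky_{e(k)}.\qquad\square$$

**Corollary 2.** *Every facet-defining inequality (2) with $\beta\ge0$ can be obtained by sequential lifting.*

**Proof.** Take a point in the relative interior of the facet. By Proposition 1, some inequality (6) is tight there. Being valid, it is tight on the whole facet. Now $P$ is full-dimensional, since it contains $(0,y)$ for every binary $y$, and $(x,\mathbf 1)$ for every sufficiently small $x\ge0$. The two inequalities have the same non-zero coefficients on $x$, so they coincide. □

We do not claim the converse, that every lifted inequality defines a facet.

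### 4.2. Optimality cuts

Suppose that we add the *optimality cuts* $y_k\le y_i$ for $k\in\chi(i)$, as proposed in [4]. Then $y_\ell\le y_{e(\ell)}$ for every $\ell$ and every order. Since $\alpha\ge0$, the single inequality

$$x(T)\le\sum_{\ell\in M}\alpha_\ell\,y_\ell,$$

obtained by lifting children before parents, implies all of the inequalities (6) for the given $T$. This proves the dominance observed in [4, Section 3.5].

It would be interesting to know whether a comparable closed form exists when the variables $x_j$ with $j\notin T$ are lifted as well.
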